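# The Price of Two-Phase Scheduling in Multi-tenant Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In ease.ml, every user runs a single-tenant *model picker* on her own history, and a central *user picker* decides whose next model is trained. We ask how much this architecture loses against the Bayes-optimal planner when both pickers are designed as well as possible.

With $n$ independent users, the slowdown needed to recover all but a vanishing fraction of the planner's improvement in quality is
$$(\kappa+o(1))\,\frac{\ln n}{\ln\ln n},\qquad \kappa=\min_{\rho>1}\frac{\rho-1}{\ln^2\rho}=1.544\ldots$$
At any slowdown $\alpha$ above an absolute constant, the best attainable fraction is $\Theta(\min\{1,\sqrt{\alpha\ln\alpha/\ln n}\})$. When the model pickers do not know $n$, the convergence of one series characterizes the attainable guarantees. The algorithms work for arbitrary priors and costs. The impossibility results hold for Gaussian priors and every user picker.

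For cumulative regret, the architecture loses only a constant factor. However, a factor $\Omega(n)$ can be lost if the model picker is cost-aware GP-UCB, or even the Bayes-optimal single-tenant policy.

## 1. Introduction

Li et al. [1] introduced multi-tenant model selection, in which $n$ users share one device and each wants a good model for her own task. Their algorithms have two phases. One chooses a user, and the other lets that user's copy of GP-UCB choose a model. They leave open which user-picking rule is best. On one device with independent users, the expected-improvement scheduler of Yu et al. [2] has the same form.

The design is attractive because any single-tenant optimizer can be plugged into it. Our question concerns the design itself: *how much is lost because the component that chooses models cannot see the rest of the system?*

**Motivating Example.** Take $n\ge2$ independent users. Each has a hidden value $F\sim\mathcal N(-\theta,1)$ with $\mathbb P(F>0)=1/(2n)$, and a baseline model of quality $0$. She can train a large model of cost $n$ and quality $F$, or a probe of cost $1$ and quality $F/(2n)$. Observations are exact. Let $g=\mathbb EF^+$, and consider regret accumulated over a long horizon.

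A user alone on the device should start with the large model. This gives regret $ng$, against at least $(n+\frac12)g$ if she probes first.

Now let every user start this way. Under any user picker, the $k$-th user to be served waits until time at least $kn$, and this wait is independent of her $F$. The total regret is at least $gn^2(n+1)/2$. A planner can instead probe everyone and train the large model only where $F>0$. Such a user finishes by expected time $2.5n$, so the total regret is at most $2.5gn^2$. Optimal single-tenant behavior therefore loses a factor of at least $(n+1)/5$.

Cost-aware GP-UCB, tuned as in [1, Theorems 2 and 3], also loses this factor. There $\beta_1\ge2n\ln(3n)$, while $\theta\le\sqrt{2\ln n}$. For large $n$, the large model's index $-\theta+\sqrt{\beta_1/n}$ exceeds the probe's index $(-\theta+\sqrt{\beta_1})/(2n)$. No change to the user-picking rule repairs this.

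**Challenges.** A user on a shared device faces two budgets. Her *expected* consumption should match her share $b$. Her *worst-case* consumption may be as large as the deadline $t$, since she can occasionally take the whole device. The ratio $t/b$ depends on the other users, and the model picker knows neither number. Doubling handles one unknown budget at constant cost. We determine the cost of not knowing both.

**Summary of Technical Contributions.**

- **C1. (A sharp threshold)** We determine the slowdown of the best two-phase algorithm, including its leading constant (Theorem 1).
- **C2. (The full trade-off)** We determine, up to constants, which slowdowns and quality fractions are attainable together, for known $n$ (Theorem 2) and unknown $n$ (Theorem 3). Here the impossibility results need only unit costs.
- **C3. (Cumulative regret)** We give a two-phase algorithm whose regret is within an absolute constant of optimal on every instance and at every horizon (Theorem 4).

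**Overview.** Section 2 defines the architecture. Section 3 constructs the model pickers, and Section 4 states the multi-tenant results and their limitations. Section 5 discusses related work. Proofs are in the appendix.

## 2. The Two-Phase Architecture

**Users.** A user is specified by finitely many models, their known costs $c_k\ge1$, and a prior on their integrable qualities $f(k)$. A *run* of model $k$ occupies the device for time $c_k$ without interruption. It then returns $f(k)$ plus independent noise of known law, possibly zero. Runs may be repeated. Different users are independent.

Every user starts with a baseline of quality $0$. Her *gain* $q$ is the largest of $0$ and the qualities of the models trained so far. Her *regret* is $r=\max_kf(k)^+-q$. We use the best-model-so-far regret of [1] in the continuous-time form of [2]:
$$R'_T=\int_0^T\sum_i r_i(t)\,dt.$$

**The Planner.** A planner chooses users and models jointly. Let $\mathrm{OPT}(t)$ be the largest expected total gain that a planner can have at time $t$, and let $r^*(t)$ be the corresponding expected total regret. The planner may be different for each $t$.

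**The Two Pickers.** A *model picker* assigns a randomized single-tenant policy to each user specification. The policy chooses that user's next run from her own observations and its own coins. Unless stated otherwise, it may depend on $n$.

A *user picker* decides whose next run is executed. It sees all specifications, all observations so far, and all the model pickers' coins.

**Definition.** A model picker is *$(\alpha,\delta)$-competitive for $n$ users* if, for every instance with at most $n$ users and every $t\ge1$, some user picker has expected total gain at least $\delta\cdot\mathrm{OPT}(t)$ at time $\alpha t$.

Thus $\alpha$ compares the times needed to reach a given quality, as in the experiments of [1]. Requiring exactly $n$ users changes nothing, since one can add users whose only model has quality $0$.

**Discussion: Unknown Deadlines.** The definition lets the user picker know $t$. Removing this knowledge costs at most a factor $4$ in $\alpha$: execute the user pickers for time limits $1,2,4,\dots$ in turn, reusing runs already made. The same doubling applies to planners. The losses below are therefore due to the architecture, and would not arise from an unknown deadline alone.

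## 3. Single-tenant Model Selection

**Problem Formulation.** For $b\ge0$ and $B\le\infty$, let $\pi(b,B)$ maximize one user's expected gain among policies whose cost is at most $b$ in expectation and at most $B$ surely. We call $b$ the *mean* and $B$ the *cap*. Let $G(b,B)$ and $\bar r(b,B)$ be the expected gain and regret of $\pi(b,B)$.

A *playlist* is an ordered countable list of entries $(b,B)$ such that the means preceding any entry have a finite sum. It may be drawn at random before any observation.

> **Algorithm 1 (model picker with a playlist and a parameter $\varepsilon\in(0,1]$)**
>
> 1. Execute $\pi(b,B)$ for each entry in order. Each execution uses fresh coins and looks only at its own runs. Call these *playlist runs*.
> 2. For each $H=1,2,4,\dots$, pause just before the first playlist run that would take the total cost of playlist runs above $H/\varepsilon$.
> 3. During the pause, execute *rescue $H$*: the policy of cost at most $H$ that maximizes the posterior expected gain, given the user's whole history. If several rescues are due, take them in increasing order.

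A playlist need not have a first entry. Since every run costs at least $1$, almost surely only finitely many entries before a given one make any run. The algorithm is therefore well defined.

**Intuition.** The entry that we need may be stuck behind an unusually long execution of another entry. A rescue is at least as good, conditionally on the history, as finishing any entry with a small enough cap. So one rescue covers all such entries at once, and the playlist only has to control expected costs.

**Theoretical Analysis.**

**Lemma 1.** *Fix a playlist, an entry $(b,B)$, and a power of two $H\ge1$. Let $\bar b$ be the sum of the means up to and including this entry. The user picker can stop this user after service time $\tau$ with*
$$\tau\le(1+2\varepsilon)H/\varepsilon,\qquad \mathbb E\tau\le(1+2\varepsilon)\bar b,$$
*so that her gain $q$ and regret $r$ at that point satisfy:*

*(a) $\mathbb Eq\ge G(b,B)$ if $B\le H$;*

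*(b) $\mathbb Er\le\bar r(b,B)+\bar r(H,H)$ for every $B$.*

## 4. Multi-tenant Model Selection

All our algorithms are instances of Algorithm 1. Write $\ell_n=\ln n/\ln\ln n$ and $\kappa=\min_{\rho>1}(\rho-1)/\ln^2\rho$.

### 4.1 Matching the Planner

**Intuition.** A slowdown $\alpha$ absorbs an error of a factor $\alpha$ in the cap. About $\log_\alpha n$ values of the ratio $t/b$ then remain distinct. Each may call for its own cheap probe, which identifies the rare users who deserve an expensive run. A model picker must try all these probes, so $\alpha$ must be at least of order $\log_\alpha n$. The factor $\kappa$ is the further cost of not knowing how much to spend on each probe.

**Theorem 1.**

*(a) There are model pickers that are $\big((\kappa+o(1))\ell_n,\;1-o(1)\big)$-competitive for $n$ users as $n\to\infty$.*

*(b) For every $0<\kappa'<\kappa$ there is $\delta<1$ such that, for all large $n$, no model picker is $(\kappa'\ell_n,\delta)$-competitive for $n$ users. This holds even for Gaussian priors with exact observations.*

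### 4.2 Trading Speed for Quality

**Intuition.** Suppose each model picker prepares for a random $\delta$-fraction of the ratios. This saves a factor $\delta$. The user picker then serves only the users who prepared for the right ratio, which saves a second factor $\delta$. The resulting square-root law is optimal.

**Theorem 2.** *For $n\ge2$ and $\alpha\ge288$, the supremum of the $\delta\le1$ for which some model picker is $(\alpha,\delta)$-competitive for $n$ users is*
$$\Theta\!\left(\min\left\{1,\sqrt{\frac{\alpha\ln\alpha}{\ln n}}\right\}\right),$$
*with absolute constants. The impossibility holds even for Gaussian priors, exact observations and unit costs.*

A large constant slowdown thus yields a $\Theta(1/\sqrt{\ln n})$ fraction of the planner's gain. Every fixed positive fraction requires slowdown $\Omega(\ell_n)$.

### 4.3 An Unknown Number of Users

**Theorem 3.** *Let $\alpha(n)\ge2$ be integer-valued and nondecreasing, and let $\delta(n)\in(0,1]$ be nonincreasing. The following are equivalent.*

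*(i) For some constant $C$, a single model picker that does not depend on $n$ is $(C\alpha(n),\delta(n)/C)$-competitive for every $n$.*

*(ii)* $\displaystyle\sum_{n\ge1}\frac{\delta(n)^2}{n\,\alpha(n)\ln\alpha(n)}<\infty.$

*Condition (ii) is necessary even if all users have the same Gaussian prior and all costs are $1$.*

For example, to obtain a constant fraction, a slowdown of order $\ln n\,(\ln\ln\ln n)^2$ suffices, and a slowdown of order $\ln n\cdot\ln\ln\ln n$ does not.

### 4.4 Cumulative Regret

Lemma 1(b) lets us handle the mean and the cap separately if we accept twice the regret. This can forfeit almost all of the gain, but it is affordable when the objective is $R'_T$.

**Theorem 4.** *There is a model picker, independent of $n$, such that every instance has a user picker, independent of $T$, with*
$$\mathbb ER'_T\le216\int_0^Tr^*(t)\,dt\qquad\text{for all }T.$$
*In particular, its regret is at most $216$ times that of any planner.*

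### 4.5 Discussion on Limitations

We assume known priors, independent users and one device. The results concern information and not computation: $\pi(b,B)$ and the rescues are optimal single-tenant policies, which may be expensive to compute.

The hard instances have rare improvements of very different sizes, so they need not describe a typical workload. The constant $\kappa$ is exact when the user picker knows the deadline. Otherwise we only locate it between $\kappa$ and $4\kappa$. The constants $216$ and $288$ are not optimized.

## 5. Related Work

**Multi-tenant Model Selection.** The regret bounds of [1, 2] concern particular acquisition rules and are stated in terms of information gain or related quantities. They do not compare with the best policy for the instance, as Theorem 4 does. We know of no earlier lower bound for the two-phase architecture.

**Local Commitments.** Independent decision processes that share a server form a bandit superprocess. Whittle [3] gave a condition under which local decisions can be fixed without loss. For selection with costly information, Scully and Doval [4] and Chawla et al. [5] developed approximate versions, and [5] asks when commitments can be chosen from each process alone. Chawla, Christou and Dang [6] obtain constant commitment gaps using commitments computed from the whole instance. Our objective is different, and our bounds are tight for commitments that cannot depend on the other processes.

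**Budgeted Learning.** Passing from a joint policy to single-process policies with expected budgets (Lemma 2) is a standard relaxation [7, 8, 9, 10]. Rare but long continuations are a familiar obstacle in that literature. There, too, the local policies are computed from the whole instance.

**Search and Restarts.** The playlist for Theorem 1(a) adapts the randomized cyclic search of Kao, Reif and Tate [11], whose optimality was proved by Kao, Ma, Sipser and Yin [12]. Their competitive ratio for $w$ paths is asymptotic to $2\kappa w$, so the constant originates there. Theorem 1(b) needs a finite-range analogue of their lower bound, which we prove directly. Interleaving strategies to hedge against an unknown budget goes back to [13, 14] and underlies Hyperband [15]. The doubling analysis for Theorem 4 follows the minimum-latency tradition [16].

## 6. Conclusion

Separating user picking from model picking costs a constant factor in cumulative regret, and a factor $(\kappa+o(1))\ln n/\ln\ln n$ in the time needed to match the planner's quality.

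A slightly wider interface removes the second loss. If model pickers are told $t$, they can use the playlist $(2^s,t)_{s\in\mathbb Z}$ with $\varepsilon=1$. Lemmas 1–3, with $\mu=12t$ and $D=6t$, then give three quarters of the planner's gain at slowdown $36$.

## Appendix: Proofs

Optimal planners and rescues exist by backward induction. For $\pi(b,B)$, represent a policy by its probabilities of playing each finite sequence of models, as functions of the observations. The feasible policies form a weak-\* compact set. Expected gain is continuous on this set, because qualities are integrable and more than $m$ runs occur with probability at most $b/m$. So this optimum is also attained.

### A. Basic Lemmas

**Proof of Lemma 1.** Let $X$ be the total cost of the playlist runs of all entries up to and including $(b,B)$. Then $\mathbb EX\le\bar b$. Let $\mathcal A=\{X>H/\varepsilon\}$.

Outside $\mathcal A$, stop when these runs are finished, which is immediately if $X=0$. Every rescue $H'$ executed so far has $H'<\varepsilon X$, so the rescues cost at most $2\varepsilon X$.

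On $\mathcal A$, rescue $H$ begins before these runs are finished. Stop when it ends. The cost is then at most $H/\varepsilon+2H$.

In both cases $\tau\le(1+2\varepsilon)\min\{X,H/\varepsilon\}$. The user picker can implement this rule, since the coins and observations determine which entry makes the next playlist run.

Outside $\mathcal A$, the user has every model trained by $\pi(b,B)$. On $\mathcal A$, condition on the coins and the history at the start of rescue $H$. These determine that $\mathcal A$ has occurred.

For (a), finishing the execution of $\pi(b,B)$, from its beginning if it has not started, costs at most $H$. The rescue has at least the same conditional expected gain. Adding the two cases gives $\mathbb Eq\ge G(b,B)$.

For (b), compare the rescue with a fresh execution of $\pi(H,H)$. Since regrets are nonnegative, $\mathbb E[r1_{\mathcal A}]\le\bar r(H,H)$ and $\mathbb E[r1_{\mathcal A^c}]\le\bar r(b,B)$. ∎

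**Lemma 2.** *For every $t$ there are shares $b_i\ge0$ with $\sum_ib_i\le t$ and $\sum_iG_i(b_i,t)\ge\mathrm{OPT}(t)$. Equivalently, $\sum_i\bar r_i(b_i,t)\le r^*(t)$.*

**Proof.** Take an optimal planner that starts no run ending after $t$. Let $b_i$ be the expected time it spends on user $i$. By independence, user $i$ can simulate the others with private coins. This gives a single-tenant policy with mean $b_i$, cap $t$, and the same expected gain for her. ∎

**Lemma 3.** *Suppose user $i$ can be stopped after service time $\tau_i\le D$ with gain $q_i$. Suppose the pairs $(\tau_i,q_i)$ are independent and $\sum_i\mathbb E\tau_i\le\mu$. If the users are served one after another, then for $z>0$ the expected total gain at time $\mu+D+z$ is at least*
$$(1-D\mu/z^2)\sum_i\mathbb Eq_i.$$
*In particular, it is at least $\frac34\sum_i\mathbb Eq_i$ at time $2(\mu+D)$.*

**Proof.** The sum $\sum_{l\ne i}\tau_l$ has mean at most $\mu$ and variance at most $D\mu$. By Chebyshev's inequality, it is at most $\mu+z$ with probability at least $1-D\mu/z^2$. This event is independent of $q_i$, and on it user $i$ finishes in time. For the last claim take $z=\mu+D$. ∎

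### B. Proof of Theorem 1(a)

Let $\rho$ attain the minimum defining $\kappa$. For large $n$, put
$$\varepsilon=(\ln\ln n)^{-1/4},\qquad A=\varepsilon^4\ell_n,\qquad L=\lceil\log_A(n/\varepsilon)\rceil=(1+o(1))\ell_n.$$
Each user draws $U$ uniformly from $[0,L)$. Entry $k\in\mathbb Z$ of her playlist is $(x_k,A^jx_k)$, where $x_k=\rho^{(k+U)/L}$ and $j\in\{1,\dots,L\}$ is congruent to $k$ modulo $L$.

Given $t$, take the shares of Lemma 2 and raise any share below $\varepsilon t/n$ to that value. They now sum to at most $(1+\varepsilon)t$.

For a user with share $b$, choose $j\in\{1,\dots,L\}$ with $A^{j-1}\le t/b\le A^j$. Take the least $k\equiv j\pmod L$ with $x_k\ge b$. Then $x_k=b\rho^V$ with $V$ uniform on $[0,1)$, and the cap of entry $k$ lies in $[t,\rho At]$. Lemma 1(a), with a suitable $H\le2\rho At$, gives her expected gain at least $G(b,t)$. Moreover,
$$\mathbb E\bar b=\frac{\mathbb Ex_k}{1-\rho^{-1/L}}\le b\,\frac{\rho-1}{\ln\rho}\Big(1+\frac L{\ln\rho}\Big)=(\kappa+o(1))\ell_nb.$$

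Lemma 3 therefore applies with $\mu=(\kappa+o(1))\ell_nt$ and $D=6\rho At/\varepsilon=O(\varepsilon^3\ell_nt)$. Take $z=\varepsilon\ell_nt$. At time $(\kappa+o(1))\ell_nt$ the expected gain is at least $(1-O(\varepsilon))\mathrm{OPT}(t)$. All error terms depend only on $n$. ∎

### C. Proof of Theorem 1(b)

**Parameters.** For $\varepsilon\in(0,1)$ and an integer $S\ge1$, write $x_s=(1+\varepsilon)^s$ and $\Lambda=x_S$. Choose $\varepsilon$ small, then $S$ large, and then $\gamma\in(0,\frac12]$ small, so that
$$(1+\varepsilon)^2\Big((1+\gamma)\kappa'+\frac{7\gamma\Lambda}{\varepsilon}\Big)<\frac{\kappa\ln\Lambda}{\ln(3\Lambda/\varepsilon)}-\frac1{\ln\Lambda}.\tag{1}$$
Set $\delta=1-\gamma^S$. Suppose a model picker is $(\alpha,\delta)$-competitive for $n$ users, where $\alpha=\kappa'\ell_n\ge1$. Put
$$Q=\lceil3\alpha\Lambda S/\gamma\rceil,\qquad L=\lfloor\log_Qn\rfloor=(1+o(1))\ell_n,\qquad n_j=Q^j,\qquad d_j=\gamma n_j/S.$$
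Then $d_1\ge\Lambda$ and $d_{j+1}\ge3\alpha\Lambda n_j$.

**The User.** Let $Z_{js}$ be independent standard normals, for *levels* $1\le j\le L$ and $1\le s\le S$. Each pair $(j,s)$ has two models, both observed exactly.

- The *large model* has cost $d_j$ and quality $\sigma_{js}(Z_{js}-\theta)$.
- The *probe* has cost $x_s$ and quality $\eta(Z_{j1}+\dots+Z_{js})$.

Choose $\theta$ so that $\mathbb P(|Z_{11}|\le\theta/(2S))^{nS}\ge\delta$. Choose $\sigma_{js}>0$ so that the large model's quality has expected positive part $g_{js}=\gamma^{s-jS}\ge1$. Choose $\eta>0$ so that the expected positive parts of all the probes' qualities sum to at most $\gamma$.

In Steps 1 and 2, fix $(j,s)$ and consider $n_j$ independent copies of this user, with deadline
$$t=n_jx_s+Sd_j\le(1+\gamma)n_jx_s.$$
Let $\bar g=g_{j1}+\dots+g_{js}$.

**Step 1: The Planner.** The planner runs probe $(j,s)$ for everyone. It then trains all large models of level $j$ for the first user with $Z_{j1}+\dots+Z_{js}>\theta/2$, if there is one.

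For a user $i$ and $s'\le s$, consider the event that her $Z_{js'}$ exceeds $\theta$, while all other level-$j$ variables of all users have absolute value at most $\theta/(2S)$. These events are disjoint, and on each one the planner selects user $i$. Hence $\mathrm{OPT}(t)\ge\delta n_j\bar g$.

We have $\bar g\le2g_{j1}$ and $\gamma^Sg_{j1}\le\gamma g_{js}$. So some user picker has, at time $\alpha t$, expected gain at least
$$\delta^2n_j\bar g\ge n_j(\bar g-4\gamma g_{js}).\tag{2}$$

**Step 2: Almost Every User Must Reach $(j,s)$.** Say that a run *reaches* $(j,s)$ if it is a probe $(j,s')$ with $s'\ge s$, or any large model of level $j$. Let $p$ be the expected fraction of users who complete no such run by time $\alpha t$.

Until a user's first such run, the whole execution does not depend on her $Z_{js}$. The event that she completes such a run in time is therefore independent of $Z_{js}$.

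Bound each user's gain by the sum of the positive parts of her trained models' qualities. On average over the users, the expected contributions are as follows.

- Large models above level $j$ contribute nothing, since $\alpha t<d_{j+1}$.
- Large models $(j,1),\dots,(j,s)$ contribute at most $\bar g-pg_{js}$.
- All other large models contribute at most $g_{js}(\gamma+\gamma^2+\cdots)\le2\gamma g_{js}$.
- Probes contribute at most $\gamma\le\gamma g_{js}$.

Comparison with (2) gives $p\le7\gamma$.

Now let the model picker run on one user without interruption. Let $T_{js}$ be the completion time of its first run reaching $(j,s)$, or $\infty$ if there is none. The law of this sequence of runs is the same in all the instances above. This is where the architecture is used.

The values $T_{js}$ of the users who reach $(j,s)$ in time sum to at most $\alpha t$. With $\Gamma=L\Lambda/\varepsilon$, we obtain for every $(j,s)$
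$$\mathbb E\min\{T_{js},\Gamma\}\le\frac{\alpha t}{n_j}+7\gamma\Gamma\le\alpha'x_s,\qquad\text{where }\alpha'=(1+\gamma)\alpha+7\gamma\Gamma.\tag{3}$$

**Step 3: No Sequence of Runs Is Fast Enough.** Fix a realization of the sequence. Keep the runs that finish by time $\Gamma$, and append the probes $(1,S),\dots,(L,S)$. The new sequence ends by time $(1+\varepsilon)\Gamma$. It reaches each $(j,s)$ at a time
$$T'_{js}\le(1+\varepsilon)\min\{T_{js},\Gamma\}.$$

The *depth* of level $j$ is the largest $s$ such that $(j,s)$ has been reached, initially $0$. Consider the runs that increase a depth. If the $k$-th of them raises a depth from $s$ to $s'$, let $c_k\ge x_{s'}$ be its cost and $t_k$ its completion time, and put
$$\Delta_k=1/x_s-1/x_{s'},\qquad\rho_k=x_{s'}/x_s.$$
Then $c_k\Delta_k\ge\rho_k-1\ge\kappa\ln^2\rho_k$. Telescoping within each level gives
$$\sum_k\ln\rho_k=L\ln\Lambda,\qquad\sum_k\Delta_k\le L,\qquad\sum_kt_k\Delta_k=\varepsilon\sum_{j,s}\frac{T'_{js}}{x_s}.$$
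The runs occupy disjoint time intervals, so
$$\sum_k\frac{c_k}{t_k+L}\le\int_0^{(1+\varepsilon)\Gamma}\frac{du}{u+L}\le\ln\frac{3\Lambda}\varepsilon.$$
By the Cauchy–Schwarz inequality,
$$\kappa L^2\ln^2\Lambda\le\Big(\sum_k\sqrt{c_k\Delta_k}\Big)^2\le\ln\frac{3\Lambda}\varepsilon\cdot\Big(L^2+\varepsilon\sum_{j,s}\frac{T'_{js}}{x_s}\Big).$$
Take expectations, apply (3), and use $\varepsilon S\le(1+\varepsilon)\ln\Lambda$. This yields
$$\frac{\kappa\ln\Lambda}{\ln(3\Lambda/\varepsilon)}-\frac1{\ln\Lambda}\le(1+\varepsilon)^2\frac{\alpha'}L.$$
As $n\to\infty$, the right side tends to the left side of (1). This is a contradiction for all large $n$. ∎

### D. Lemmas for Theorems 2 and 3

For functions $\alpha(\cdot)$ and $\delta(\cdot)$ as in Theorem 3, define
$$m_0=1,\quad a_j=\alpha(m_j),\quad m_{j+1}=a_jm_j,\quad\delta_j=\delta(m_j),\quad u_j=\delta_j/a_j,\quad h_j=\delta_j^2/a_j.\tag{4}$$

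**Lemma 4.** *Let $J$ be a set of indices with $h=\sum_{j\in J}h_j<\infty$. One model picker is $\big((72+48h)\alpha(n),\frac34\delta(n)\big)$-competitive for every $n$ such that $J\supseteq\{j:m_j\le n\}$.*

**Proof.** Each user switches on each $j\in J$ independently with probability $\delta_j$. Her playlist has the entries $(2^su_j,\,m_{j+1}2^su_j)$ for $s\in\mathbb Z$ and switched-on $j$, ordered first by $s$ and then by $j$. The sum $u=\sum_{j\text{ on}}u_j$ has mean $h$, so this is almost surely a playlist. Use $\varepsilon=1$.

Raise any share of Lemma 2 below $t/n$ to that value. The shares now sum to at most $2t$. For a user with share $b$, choose $j$ with $m_j\le t/b<m_{j+1}$. Then $m_j\le n$, so $j\in J$, $a_j\le\alpha(n)$ and $\delta_j\ge\delta(n)$.

If $j$ is off, do not serve her. Otherwise take the entry with $b\le2^su_j<2b$. Its cap lies in $[t,2a_jt]$, so Lemma 1(a) applies with some $H\le4\alpha(n)t$.

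Her unconditional expected gain is at least $\delta(n)G(b,t)$, and $\tau\le12\alpha(n)t$. Since $\bar b\le2^{s+1}u$,
$$\mathbb E\tau\le3\cdot2^{s+1}\,\mathbb E[u1_{\{j\text{ on}\}}]\le\frac{12b}{u_j}\,\delta_j(u_j+h)\le12(1+h)\alpha(n)b.$$
Apply Lemma 3 with $D=12\alpha(n)t$ and $\mu=24(1+h)\alpha(n)t$. ∎

**Lemma 5.** *For every integer $d\ge2$ and all $\eta,g>0$, there is a finite set of unit-cost models with exactly observed, jointly Gaussian qualities, called a $(d,\eta,g)$-block, such that:*

*(i) training all the models has expected gain at most $g$;*

*(ii) every policy making fewer than $d$ runs has expected gain at most $\eta g$;*

*(iii) a one-run test raises an alarm with probability at most $\eta$, and $d$ further runs give a gain $q$ with $\mathbb E[q1_{\mathrm{alarm}}]\ge g/2$.*

**Proof.** Let $W\sim\mathcal N(0,I_d)$. The models are finitely many unit vectors $y$, including the standard basis $e_1,\dots,e_d$. Model $y$ has quality $\sigma(\langle W,y\rangle-\theta)$. Write $\psi_k=\mathbb E(\chi_k-\theta)^+$, where $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$. Taking $\sigma=g/\psi_d$ gives (i).

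For (ii), orthonormalize the queried vectors as they are chosen, and extend them to $d-1$ directions. Each direction is determined by the coins and the earlier coordinates of $W$. So the coordinates of $W$ in these directions are independent standard normals. Every queried vector lies in their span, and hence the expected gain is at most $\sigma\psi_{d-1}$. The ratio of the densities of $\chi_{d-1}$ and $\chi_d$ at $v$ is a constant times $1/v$. Therefore $\psi_{d-1}/\psi_d\le\eta$ for large $\theta$.

For (iii), run $e_1$ and raise an alarm if $|W_1|>\sqrt\theta$. This has probability at most $\eta$ for large $\theta$. After an alarm, run $e_2,\dots,e_d$, which reveals $W$, and then run the best model.

The norm and direction of $W$ are independent. If all unit vectors were available, we would therefore have
$$\mathbb E[q1_{\mathrm{alarm}}]\ge g\,\mathbb P\big(|W_1|/\|W\|>\theta^{-1/2}\big),$$
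which exceeds $3g/4$ for large $\theta$. Fix such a $\theta$. By monotone convergence, a sufficiently fine finite set of unit vectors achieves $g/2$. ∎

**Lemma 6.** *Suppose one model picker is $(a_j,\delta_j)$-competitive on instances of $n_j$ users with a common Gaussian prior, exact observations and unit costs, for $j=1,\dots,L$, where $a_j\ge1$. Let $v_j\in(0,\delta_j/a_j]$ be rationals with $n_{j+1}v_{j+1}>2a_jn_jv_j$ for $j<L$. Then $\sum_j\delta_jv_j\le512$.*

**Proof.** Choose an integer $x$ such that every $w_j=xv_j/32$ is an integer at least $2$. Put $d_j=n_jw_j$. Then $d_l>2a_jd_j$ whenever $l>j$. Choose positive $g_1,\dots,g_L$ in turn, and then $\eta>0$, so that for all $j$
$$\sum_{l<j}w_lg_l\le\frac{\delta_jw_jg_j}{16},\qquad\eta\sum_lw_lg_l\le\frac{\delta_jw_jg_j}{16},\qquad\eta d_j\le\frac12.$$
The user has $w_j$ copies of a $(d_j,\eta,g_j)$-block for each level $j$. All blocks are independent.

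Fix $j$, and take $n_j$ such users with deadline $t=2d_j$. A planner tests all $d_j$ blocks of level $j$ and follows up if exactly one raises an alarm. For each block, no other block raises an alarm with probability at least $\frac12$. So Lemma 5(iii) gives $\mathrm{OPT}(t)\ge d_jg_j/4$.

Consider any user picker at time $a_jt$. Let $M$ be the number of level-$j$ blocks in which a run has been completed. Whether a block is counted in $M$ is independent of its qualities, so these blocks contribute at most $g_j\mathbb EM$ to the expected gain.

By Lemma 5(i), lower levels contribute at most $\delta_jd_jg_j/16$. A block of a higher level $l$ receives fewer than $d_l$ runs, and everything outside it can be treated as independent coins. By Lemma 5(ii), higher levels also contribute at most $\delta_jd_jg_j/16$. A competitive user picker must therefore have $\mathbb EM\ge\delta_jd_j/8$.

At most $2a_jd_j/x$ users receive more than $x$ runs. Together they contribute at most $2a_jd_jw_j/x\le\delta_jd_j/16$ to $M$.

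Let $N_j$ be the number of level-$j$ blocks visited in the model picker's first $x$ runs on one user. The other users contribute at most $n_j\mathbb EN_j$ to $\mathbb EM$. Hence
$$\mathbb EN_j\ge\delta_jw_j/16=x\delta_jv_j/512.$$
The law of these first $x$ runs is the same in all $L$ instances, and $\sum_jN_j\le x$. Summing over $j$ proves the lemma. ∎

### E. Proof of Theorem 2

For the algorithm, let $a=\lfloor\alpha/144\rfloor\ge2$ and $\delta^2=\min\{1,a\ln a/\ln n\}$. Apply Lemma 4 to the constant functions $a$ and $\delta$, with $J=\{j:a^j\le n\}$. Then
$$h\le\Big(1+\frac{\ln n}{\ln a}\Big)\frac{\delta^2}a\le\frac32.$$
The slowdown is at most $144a\le\alpha$, and the fraction $\frac34\delta$ has the stated order.

Conversely, suppose a model picker is $(\alpha,\delta)$-competitive for $n$ users, and let $a=\lceil\alpha\rceil$. Apply Lemma 6 with $a_j=a$, $\delta_j=\delta$, $n_j=(3a)^{j-1}$ and $L=1+\lfloor\log_{3a}n\rfloor$. Take all $v_j$ equal to one rational in $[\delta/(2a),\delta/a]$. This gives $\delta^2\le1024\,a\ln(3a)/\ln n$. ∎

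### F. Proof of Theorem 3

Use the notation (4). We first show that (ii) is equivalent to $\sum_jh_j<\infty$.

Let $K_j$ be the part of the series in (ii) with $m_j\le n<m_{j+1}$. The sum of $1/n$ over this range lies between $\ln a_j$ and $2\ln a_j$. By monotonicity,
$$h_{j+1}\frac{\ln a_j}{\ln a_{j+1}}\le K_j\le2h_j.$$
If $a_{j+1}\le a_j^2$, then $h_{j+1}\le2K_j$. Along the remaining indices, $a_{j+1}$ is at least squared each time, so their terms $h_{j+1}\le1/a_{j+1}$ sum to at most $1$. This proves the equivalence. Lemma 4, with all indices in $J$, now shows that (ii) implies (i).

Assume (i). We may take $C$ to be an integer and absorb it into $\alpha$ and $\delta$, which does not affect (ii). The sequence $u_j\le\frac12$ is nonincreasing. Define integers $\nu_j\ge1$ by $2^{-\nu_j-1}<u_j\le2^{-\nu_j}$, and put $v_j=2^{-\nu_j-1}$.

For each $\nu$, delete the first $\nu+2$ indices with $\nu_j=\nu$, or all of them if there are fewer. Since $h_j\le u_j$, the deleted terms sum to at most $\sum_{\nu\ge1}(\nu+2)2^{-\nu}=4$.

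Let $j<l$ be surviving indices that are congruent modulo $3$. Then $l-j\ge3+\nu_l-\nu_j$. This is clear if $\nu_l=\nu_j$, and otherwise $\nu_l+2$ deleted indices lie between them. Therefore
$$m_lv_l\ge a_jm_j2^{l-j-1}\cdot v_j2^{\nu_j-\nu_l}\ge4a_jm_jv_j.$$
So Lemma 6 applies, with user counts $m_j$, to any finite set of survivors in one residue class. Since $h_j\le2\delta_jv_j$, we conclude that $\sum_jh_j\le4+3\cdot1024$. ∎

### G. Proof of Theorem 4

Use the playlist $(2^s,\infty)_{s\in\mathbb Z}$ with $\varepsilon=1$.

For each $k\ge1$, take the shares $b_i$ of Lemma 2 for $t=2^k$. If $b_i>0$, apply Lemma 1(b) to the entry with $b_i\le2^s<2b_i$ and to $H=2^k$. Here $\bar b\le4b_i$, and both terms in Lemma 1(b) are at most $\bar r_i(b_i,2^k)$. If $b_i=0$, stop at once. We obtain service times $\tau_i^k$ and regrets $r_i^k$, depending only on user $i$, with
$$\tau_i^k\le3\cdot2^k,\qquad\sum_i\mathbb E\tau_i^k\le12\cdot2^k,\qquad\sum_i\mathbb Er_i^k\le2r^*(2^k).$$

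In epoch $k=1,2,\dots$, the user picker advances each user $i$ to service time $\tau_i^k$, unless she is already past it. For every $i$, the time $T_k$ at which epoch $k$ ends satisfies
$$T_k\le3\cdot2^k+\sum_{l\ne i}\sum_{k'\le k}\tau_l^{k'}.$$
The right side is independent of user $i$ and has mean at most $27\cdot2^k$.

For $T<1$ no run can finish, and the claim is immediate. Otherwise let $2^m\le T<2^{m+1}$, and let $r_i^0$ be user $i$'s initial regret. Her regret after time $T_k$ is at most $r_i^k$, so
$$\int_0^Tr_i(t)\,dt\le\sum_{k=0}^{m-1}r_i^kT_{k+1}+r_i^m2^{m+1}.$$
Taking expectations and summing over users gives
$$\mathbb ER'_T\le54\,r^*(0)+108\sum_{k=1}^m2^kr^*(2^k).$$
Finally, $r^*$ is nonincreasing and is constant on $[0,1)$. Hence
$$\int_0^Tr^*(t)\,dt\ge r^*(0)+\sum_{k=1}^m2^{k-1}r^*(2^k),$$
and the theorem follows. ∎
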